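# THE ODDS OF A BLIND JUMP: WHAT A LEARNER CAN RECOVER BELOW THE PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How often can a learner recover a hierarchical target when it cannot afford the blind jumps? For every fixed product junta with square-integrable likelihood ratio and fully detectable support, we determine the optimal success probability up to a constant factor, at every statistical-query (SQ) budget $n^s$ and every number of rounds $R$. It is $\Theta(n^{-\mathrm{Luck}_R(s)})$, where $\mathrm{Luck}_R$ is a minimum of finitely many linear programs. An optimal learner spends all its luck before the first query: it guesses a shortlist for each latent coordinate and then searches deterministically. Just below the threshold, the exchange rate between budget and luck is a fractional transversal number, and every rational rate at least one occurs. The principle also holds without an oracle. For Rademacher inputs with finite or Gaussian-noise labels, we find the exact success exponent of protocols that compress each of $N$ samples to $\ell$ bits. In particular, the $R$-round sample complexity is $(n/\ell)^{\mathrm{BLeap}_R}n^{o(1)}$, where $\mathrm{BLeap}_R$ is the blind-jump width.

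## 1 INTRODUCTION

A hierarchical target is learned through a sequence of searches, each made cheaper by the coordinates already found. Joshi et al. (2024) identified the SQ cost of this process for nonadaptive and fully adaptive learners. *The Price of a Blind Jump* (Anonymous, 2027), cited below as [PBJ], showed that $R$ frozen batches cost $\Theta(n^k)$, with $k=\mathrm{BLeap}_R$.

Suppose the budget is only $n^s$, with $s<k$. The argument in [PBJ] bounds the success probability by order $n^{s-k}$ plus a guessing term. This is the right answer for one parity, where budget and luck trade one for one (Edelman et al., 2023). A hierarchy is different, because several searches must succeed and the learner can correlate them.

Consider a label generated by a hidden choice among three parities, supported on

$$\{1,2,4\},\qquad\{2,3,5\},\qquad\{1,3,6\}.\tag{1}$$

Allow one batch of $n^2$ queries. Each parity has about $n^3$ placements, so independent random searches find all three with probability about $n^{-3}$. The known upper bound is of order $n^{-1}$.

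The learner can instead guess shortlists of $\sqrt n$ positions for coordinates $1,2,3$. Each parity then has only $n^2$ placements, and all three are found with probability about $n^{-3/2}$. We show that this is optimal. A second batch raises the probability to order $n^{-1}$, although $\mathrm{BLeap}_R=3$ for every $R$.

A product of shortlists is a box of targets. The general law is

$$\text{optimal odds}\ \asymp\ \frac{\text{volume of the largest affordable box}}{\text{number of targets}}.\tag{2}$$

### 1.1 Results and contributions

**Theorem 1.1 (Luck is best spent first, informal).** *Fix a link and a round budget $R\le\infty$.*

(i) *At every SQ budget, guessing shortlists and then searching them is optimal up to a constant factor in success probability.*

(ii) *Under Rademacher inputs and a mild label condition, the same strategy attains the optimal success exponent among protocols that compress each sample to $\ell$ bits. This remains true if samples are reused a bounded number of times.*

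(iii) *With unlimited rounds, the exponent is the smallest total budget deficit along a learning path. With few rounds, searches share their luck through a fractional covering problem.*

Both converses reduce a learner to a process that obtains information only when the target hits a watch list. An entropy argument then shows that the targets recovered by such a process are no more numerous, up to a constant, than those in an affordable box.

## 2 LINKS, MESSAGES, AND SHORTLISTS

### 2.1 Fixed links

We use the model of Joshi et al. (2024) and [PBJ]. The known link $\rho$ is a law of $(Y,Z_1,\dots,Z_P)$ with $Z\sim\mu^P$ and label marginal $\rho_y$. An unknown injection $\iota:[P]\to[n]$ places $Z$ inside $X\sim\mu^n$. The task is to output $\iota([P])$. The link is fixed as $n$ grows.

Assume that $L=d\rho/d(\rho_y\otimes\mu^P)$ is square-integrable. Write its orthogonal decomposition as $L=\sum_{U\subseteq[P]}L_U$, where $L_U$ depends on $(y,z_U)$ and is centered in each $z_i$ with $i\in U$. The *detectable family* is
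$$\mathcal C=\{U\ne\varnothing:L_U\ne0\},$$
and we assume that it covers $[P]$. Each $U\in\mathcal C$ has a *witness* $T(Y)\prod_{i\in U}T_i(Z_i)$ with centered $T_i$ and nonzero mean ([PBJ], Lemma E.1).

Every covering family of nonempty sets occurs. Take Rademacher inputs, write $\chi_U(z)=\prod_{i\in U}z_i$, and let $Y=\chi_U(Z)+N(0,1)$, with $U$ drawn uniformly from $\mathcal C$ on each row. Then $L=1+\tanh(y)|\mathcal C|^{-1}\sum_{U\in\mathcal C}\chi_U$. The hidden-rung model of [PBJ] is the case of $D$ nested sets, each adding $b$ coordinates.

### 2.2 Two kinds of access

**Statistical queries.** A query is a function $\phi$ of norm at most one in $L_2(\nu_0)$, where $\nu_0=\rho_y\otimes\mu^n$, together with a tolerance $\tau_\phi>0$. A legal oracle returns the target expectation to within $\tau_\phi$. It may depend on the target and on earlier queries.

The learner submits finitely many queries in at most $R$ frozen batches. It has *budget* $Q$ if $\sum_\phi\tau_\phi^{-2}\le Q$ on every path. With a common tolerance, this sum is the usual cost $q/\tau^2$.

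**Messages from samples.** There are $N$ IID rows $(X,Y)$. In each of at most $R$ rounds, the preceding transcript selects a nonempty set of rows. Each selected row publishes a message in $\{0,1\}^\ell$, computed from that row, the preceding transcript, and random coins. The output is a function of the transcript and coins. Computation is unrestricted.

Each row may speak at most $\kappa$ times, for an arbitrary fixed $\kappa$. For finite $R$, taking $\kappa=R$ allows every row to be reused in every round.

In both models, $R=\infty$ removes the round limit. Success probability is measured on the worst target and, for SQ, the worst legal oracle.

### 2.3 Carrier closure with shortlists

A *profile* $\xi\in[0,1]^P$ assigns latent coordinate $i$ a shortlist of size $n^{\xi_i}$. A message of $n^\beta$ bits can display about $n^\beta$ positions at once. For $\beta\in[0,1]$, define the *load* of a set $F\subseteq[P]$ by
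$$w(F)=\sum_{i\in F}(\xi_i-\beta)_+ .$$
For $s\ge0$, start from the coordinates guessed outright and apply closure waves:
$$A_0=\{i:\xi_i=0\},\qquad A_r=A_{r-1}\cup\bigcup\{U\in\mathcal C:w(U\setminus A_{r-1})\le s\}.\tag{3}$$
Call $\xi$ *affordable* if $A_R=[P]$. The waves stabilize within $P$ steps, so every $R\ge P$, including $R=\infty$, gives the same condition.

**Definition 2.1 (Luck exponent).**
$$\mathrm{Luck}_R(s,\beta)=\min\Big\{\sum_{i=1}^P(1-\xi_i):\xi\text{ is affordable}\Big\},\qquad \mathrm{Luck}_R(s)=\mathrm{Luck}_R(s,0).$$

For $\xi=(1,\dots,1)$ and $\beta=0$, (3) is the closure of [PBJ], and $\mathrm{BLeap}_R$ is the least $s$ at which it reaches $[P]$. Hence
$$\mathrm{Luck}_R(s,\beta)=0\quad\Longleftrightarrow\quad s\ge(1-\beta)\,\mathrm{BLeap}_R.\tag{4}$$

## 3 MAIN RESULTS

### 3.1 Statistical queries: boxes are optimal

**Theorem 3.1 (Exact odds).** *For every link in Section 2.1 there are constants $c,C>0$ with the following property. For all $n\ge2P$, $s\ge0$, and $1\le R\le\infty$, the optimal success probability $p_R(n,s)$ at budget $n^s$ satisfies*
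$$c\,n^{-\mathrm{Luck}_R(s)}\le p_R(n,s)\le C\,n^{-\mathrm{Luck}_R(s)}.$$

The same exponent measures the value of prior knowledge.

**Corollary 3.2 (Hints and easy subclasses).** *Fix $R$ batches, budget $n^s$, and required success probability $2/3$.*

(i) *The shortest sufficient initial hint from a teacher who knows $\iota$ has $\mathrm{Luck}_R(s)\log_2n+O(1)$ bits.*

(ii) *The largest learnable set of injections has size $\Theta(n^{P-\mathrm{Luck}_R(s)})$, and a product of shortlists attains this order.*

### 3.2 Real samples: bandwidth widens the search

For Rademacher inputs, let $\lambda(y)$ be the smallest positive value of $L(y,\cdot)$. Call the link *tame* if $\mathbb E\,\lambda(Y)^{-m}<\infty$ for every $m$.

Every link with finitely many labels is tame, including every noiseless Boolean junta. So is $Y=f(Z)+N(0,\sigma^2)$, because there $\lambda(y)\ge e^{-C(1+|y|)}$.

**Theorem 3.3 (Exact odds from compressed samples).** *Fix a tame link with Rademacher inputs, $s>0$, $\beta\in[0,1]$, $\kappa\ge1$, and $R\le\infty$. If $N=n^{s+o(1)}$ and $1\le\ell=n^{\beta+o(1)}$, the optimal success probability is*
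$$n^{-\mathrm{Luck}_R(s,\beta)+o(1)}.$$
*This exponent is attained with one message per row. If $s>(1-\beta)\mathrm{BLeap}_R$, the optimal success probability tends to one.*

**Corollary 3.4 (Communication and memory).** *For these links, $R$-round recovery with probability $2/3$ has sample complexity*
$$(n/\ell)^{\mathrm{BLeap}_R}\,n^{o(1)}.$$
*For $\beta>0$, streaming algorithms with $\ell$ bits of memory and any fixed number of passes have optimal success probability $n^{-\mathrm{Luck}_\infty(s,\beta)+o(1)}$. One pass attains it.*

These are information-theoretic statements about IID data. They involve no adversarial rounding of expectations.

### 3.3 Evaluating the exponent

A *certificate* consists of a set $B_0\subseteq[P]$ and families $\mathcal U_1,\dots,\mathcal U_J\subseteq\mathcal C$, with $J\le R$, such that the sets $B_j=B_{j-1}\cup\bigcup\mathcal U_j$ end at $B_J=[P]$. Its *fresh sets* are $U\setminus B_{j-1}$ for $U\in\mathcal U_j$.

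**Proposition 3.5 (Deficits add along a path).** *For $R\ge P$,*
$$\mathrm{Luck}_R(s,\beta)=\min\sum_j\Big((1-\beta)\Big|U_j\setminus\bigcup_{i<j}U_i\Big|-s\Big)_+,\tag{5}$$
*where the minimum is over sequences in $\mathcal C$ that cover $[P]$.*

*For the hidden-rung model with $R\le D$, write $D=Rt+r$ with $0\le r<R$. Then*
$$\mathrm{Luck}_R(s)=r\,\big(b(t+1)-s\big)_++(R-r)\,(bt-s)_+.\tag{6}$$

At $R=D$ and $s<b$, the odds are therefore $\Theta(n^{-D(b-s)})$. The bound in [PBJ] is $O(n^{-(b-s)})$.

The *fractional transversal number* $\mathrm{ft}(\mathcal F)$ of a set family is the least $\sum_iv_i$ over $v\ge0$ with $\sum_{i\in F}v_i\ge1$ for all $F\in\mathcal F$.

**Proposition 3.6 (Exchange rate at the threshold).** *Let $k=\mathrm{BLeap}_R$ and $0<\varepsilon<1/P$. Then*
$$\mathrm{Luck}_R(k-\varepsilon)=\varepsilon\cdot\min\mathrm{ft}(\{\text{fresh sets of size }k\}),$$
*where the minimum is over certificates with $B_0=\varnothing$ whose fresh sets have size at most $k$. Every rational number at least one occurs as this minimum, already for $R=1$.*

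**Remark 3.7 (Information beyond the round profile).** Family (1) has $\mathrm{BLeap}_R=3$ for all $R$, just like a single parity of size three. Yet for $2\le s\le3$,
$$\mathrm{Luck}_1(s)=\tfrac32(3-s),\qquad \mathrm{Luck}_R(s)=3-s\quad(R\ge2).$$

The new exponent is also harder to compute. Closure gives $\mathrm{BLeap}_R$ in polynomial time from $\mathcal C$. By (5), $P-\mathrm{Luck}_\infty(1)$ is the length of the longest sequence in $\mathcal C$ in which every set adds a coordinate. For the closed neighborhoods of a graph, this length is the Grundy domination number, which is NP-hard to compute (Brešar et al., 2014).

## 4 CONSTRUCTIVE RECOVERY ALGORITHMS

The upper bounds run the carrier enumeration of [PBJ] inside a random box.

**Algorithm 4.1 (ShortlistPath).** Fix an affordable profile $\xi$ and its waves (3).

1. For each $i$, split $[n]$ into at most $2n^{1-\xi_i}$ intervals of length at most $\lceil n^{\xi_i}\rceil$. Choose one interval $S_i$ uniformly and independently. Set $K=\bigcup_{i\in A_0}S_i$.
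2. In round $r\le\min(R,P)$, consider every $U\in\mathcal C$ with $w(U\setminus A_{r-1})\le s$. Test its witness on every injective tuple $a$ with $a_i\in K$ for $i\in U\cap A_{r-1}$ and $a_i\in S_i$ for $i\in U\setminus A_{r-1}$.
3. After the round, add the entries of all passing tuples to $K$. Abort if $|K|>P$. After the last round, output $K$.

Normalize the witnesses, and let $\gamma>0$ be the smallest absolute witness mean. A test estimates the mean to within $\gamma/4$ and passes if the estimate exceeds $\gamma/2$ in magnitude.

**Correctness.** With probability at least $2^{-P}n^{-\sum_i(1-\xi_i)}$, every $\iota(i)$ lies in $S_i$. Work on this event. A tuple containing an irrelevant position has mean zero and fails, while the true tuple passes. Induction gives $\iota(A_r)\subseteq K\subseteq\iota([P])$ after round $r$. The output is therefore correct.

**SQ implementation.** For $\beta=0$, there are $O(n^s)$ tests, each one query of constant tolerance. The cost is at most $C_0n^s$, where $C_0\ge1$ depends only on the link.

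**Message implementation.** For Rademacher inputs, write $L_U=\widehat L_U(y)\chi_U(z)$. Use the $\pm1$-valued witness $\operatorname{sign}(\widehat L_U(y))\chi_U(z)$, whose mean is $\mathbb E|\widehat L_U(Y)|>0$.

Split each shortlist into windows of size at most $v=\max\{1,\lfloor(\ell-1)/P\rfloor\}$. Group the tests by $U$, their carrier entries, and the windows containing their other entries. There are at most $n^{s+o(1)}$ groups. Assign $O(\log n)$ fresh rows to each.

If $v=1$, a group is a single test, and each row sends its witness value. Otherwise each row sends its label sign and the at most $Pv$ input bits used by the group. By Hoeffding's inequality and a union bound, all tests are accurate with probability at least $1-1/n$.

**Streaming implementation.** For $\beta>0$, take $v=\lfloor\ell/\log^2n\rfloor$ and process the groups one at a time. This uses $O(v\log n)\le\ell$ bits for large $n$.

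## 5 RELATED WORK AND SCOPE

**The direct predecessors.** Detectable sets and the two endpoint exponents are due to Joshi et al. (2024). The finite-round closure, and the device of answering from a link truncated to granted coordinates, come from [PBJ]. There the grant schedule is fixed, and any unexpected discovery is charged as a success. Our grants depend on the target, so the analysis continues after each lucky discovery.

Counting heavy coefficients by orthogonality goes back to Blum et al. (1994). Edelman et al. (2023) treat luck as a resource and prove the one-for-one SQ tradeoff for a sparse parity. Latourelle-Vigeant and Misiakiewicz (2026) give leap-type bounds on $q/\tau^2$ for hidden subspaces. We know of no earlier determination of the success exponent for general junta links.

**Projections and joins.** The box theorem of Bollobás and Thomason (1995) replaces a body by a box of equal volume whose projections are no larger. Related inequalities bound database joins (Atserias et al., 2013). Our chain-rule step is the one used for acyclic degree constraints by Ngo (2018). Fractional transversals also govern one-round parallel joins (Beame et al., 2017). The new step here is to extract the required projection bounds from an arbitrary adaptive learner.

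**Communication and memory.** Shamir (2014) gives bounds for locating one biased coordinate, and Dagan and Shamir (2018) treat weak correlations. Kol et al. (2017) and Garg et al. (2018) prove memory–sample bounds for sparse parities. The general simulation of messages by SQs (Steinhardt et al., 2016) loses a factor exponential in $\ell$, so it does not yield Theorem 3.3.

Our proof adapts two familiar tools. One is the level-$k$ inequality, as used in communication by Gavinsky et al. (2007). The other is the density-restoring partition of Göös et al. (2017).

**Scope.** The link and latent dimension are fixed. Theorem 3.1 is tight up to constants. Theorem 3.3 is tight up to $n^{o(1)}$, and it assumes Rademacher inputs and boundedly many messages per row.

## 6 CONCLUSION

The blind-jump width is the point at which a piecewise linear exponent reaches zero. Below that point, the exponent gives the optimal probability of recovery, the shortest sufficient hint, and the size of the largest easy subclass. Products of shortlists are optimal for all three. Adding one parameter for bandwidth carries the success exponent from statistical queries to compressed samples and bounded memory.

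## REFERENCES

Anonymous. The price of a blind jump: How rounds and distributions create learning paths. Submission to ICLR, 2027. Cited as [PBJ].

A. Atserias, M. Grohe, and D. Marx. Size bounds and query plans for relational joins. *SIAM Journal on Computing*, 2013.

P. Beame, P. Koutris, and D. Suciu. Communication steps for parallel query processing. *Journal of the ACM*, 2017.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

B. Bollobás and A. Thomason. Projections of bodies and hereditary properties of hypergraphs. *Bulletin of the London Mathematical Society*, 1995.

B. Brešar, T. Gologranc, M. Milanič, D. Rall, and R. Rizzi. Dominating sequences in graphs. *Discrete Mathematics*, 2014.

Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

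B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Pareto frontiers in deep feature learning: Data, compute, width, and luck. *NeurIPS*, 2023.

S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*, 2024.

G. Kol, R. Raz, and A. Tal. Time-space hardness of learning sparse parities. *STOC*, 2017.

H. Latourelle-Vigeant and T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959, 2026.

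H. Q. Ngo. Worst-case optimal join algorithms: Techniques, results, and open problems. *PODS*, 2018.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

# Appendix

## A Proof Strategy and Notation

Appendix B establishes the combinatorial properties of the exponent. Appendix C proves the counting lemma shared by both converses. Appendices D and E apply it to queries and messages.

For the converses, fix disjoint sets $V_1,\dots,V_P\subseteq[n]$ of size $\lfloor n/P\rfloor$, and put $V_U=\prod_{i\in U}V_i$. We bound the average success probability over $\iota\in V_{[P]}$, which bounds the worst-case success probability. There are at least $(n/2P)^P$ such targets, and each is determined by its image. Logarithms are natural unless a base is shown.

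## B The Shortlist Calculus

### B.1 Certificates and continuity

**Lemma B.1.** *A profile is affordable if and only if, for some certificate, it vanishes on $B_0$ and gives every fresh set load at most $s$. The minimum in Definition 2.1 is attained, and for $\varepsilon\ge0$,*
$$\mathrm{Luck}_R(s,\beta)\le\mathrm{Luck}_R(s+\varepsilon,\beta)+P\varepsilon.\tag{7}$$

*Proof.* The waves of an affordable profile form such a certificate. Conversely, such a certificate satisfies $B_j\subseteq A_j$ by induction.

Stages that add nothing can be removed, so finitely many certificates suffice. Each defines a compact polytope of profiles, and $\xi=0$ is affordable. The minimum is therefore attained.

Suppose $\xi$ satisfies a certificate at budget exponent $s+\varepsilon$, and put $\xi_i'=(\xi_i-\varepsilon)_+$. Each load either becomes zero or falls by at least $\varepsilon$. Thus $\xi'$ satisfies the same certificate at $s$, and the objective rises by at most $P\varepsilon$. □

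### B.2 Paths and chains

*Proof of Proposition 3.5.* Given a covering sequence, put $F_j=U_j\setminus\bigcup_{i<j}U_i$ and discard the terms with $F_j=\varnothing$. At most $P$ terms remain. Setting $\xi_i=\min\{1,\beta+s/|F_j|\}$ on $F_j$ gives an affordable profile whose objective is the sum in (5).

Conversely, let $\xi$ be affordable. List the sets used by its waves in order, and append sets covering whatever remains of $A_0$. Coordinates in $A_0$ have zero load, so $w(F_j)\le s$ for every $j$. Hence $\sum_{i\in F_j}(1-\xi_i)$ is nonnegative and at least $(1-\beta)|F_j|-s$. Summing proves (5).

For a chain with $\beta=0$, the waves cut the blocks into at most $R$ consecutive segments of load at most $s$, followed by a tail on which $\xi=0$. Merge that tail into the last segment. A segment of $m$ blocks contributes at least $(bm-s)_+$ to the objective, and a profile constant on the segment attains this value. Since $(bm-s)_+$ is convex in $m$, segment lengths that differ by at most one are optimal. This gives (6). □

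### B.3 Fractional exchange rates

*Proof of Proposition 3.6.* Take a certificate of the stated kind and an optimal fractional transversal $v$ of its size-$k$ fresh sets. Necessarily $v\in[0,1]^P$. The profile $\xi=1-\varepsilon v$ is affordable at $k-\varepsilon$, which proves the upper bound. In particular, $\mathrm{Luck}_R(k-\varepsilon)\le\varepsilon P<1$.

Now let $\xi$ be optimal. Its objective is below one, so no $\xi_i$ vanishes and no fresh set in its certificate has more than $k$ elements. The vector $(1-\xi)/\varepsilon$ is a fractional transversal of the size-$k$ fresh sets. This proves equality.

For integers $m\ge j\ge1$, take $m$ common coordinates. For each $j$-subset $I$ of them, add a private coordinate $p_I$ and the detectable set $I\cup\{p_I\}$. A one-stage certificate with $B_0=\varnothing$ must use all these sets.

Weight $1/j$ on each common coordinate is a transversal of total weight $m/j$. Summing the $\binom mj$ constraints counts each coordinate at most $\binom{m-1}{j-1}$ times, so $m/j$ is optimal. □

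*Proof of the formulas in Remark 3.7.* Let $2\le s\le3$. In one round, each set $U$ in (1) either has load at most $s$ or has its private coordinate guessed outright. In both cases $\sum_{i\in U}(1-\xi_i)\ge3-s$. Every coordinate lies in at most two sets, so the objective is at least $\frac32(3-s)$. Taking $\xi_1=\xi_2=\xi_3=(s-1)/2$ and all other entries equal to one attains it.

With two rounds, take $\xi_4=s-2$ and all other entries equal to one. The objective is $3-s$, and (5) shows that further rounds cannot improve it. □

## C A Box Theorem for Discovery Processes

A *discovery process* is a deterministic procedure with a granted set $A$, initially empty. Each round has two steps.

1. From its history, the process names a *watch list* $H_U\subseteq V_{U\setminus A}$ for each $U\in\mathcal C$ with $U\not\subseteq A$.
2. The *hit family* is $\mathcal U=\{U:\iota|_{U\setminus A}\in H_U\}$. The granted set becomes $A\cup\bigcup\mathcal U$. The family $\mathcal U$ and the values of $\iota$ on the new granted set are appended to the history.

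The process halts after finitely many rounds, at most $R$, and may output a guess. Both decisions depend only on the history.

A *phase* is a maximal sequence of consecutive rounds that begin with the same granted set $A$. The process is *$(s,\beta)$-limited* if the following holds in every phase of every run: for each $U$ and each nonempty $T\subseteq U\setminus A$, the union of the lists $H_U$ has at most $n^{s+\beta|T|}$ distinct projections onto $V_T$.

**Lemma C.1 (Recovered targets fit in a box's volume).** *An $(s,\beta)$-limited discovery process guesses at most $C_P\,n^{P-\mathrm{Luck}_R(s,\beta)}$ targets correctly.*

*Proof.* The *schedule* of a target is its sequence $\mathcal U_1,\dots,\mathcal U_J$ of nonempty hit families, without their times. Since $J\le\min(R,P)$, there are at most $C_P$ schedules. Fix one. Let $G$ be the set of correctly guessed targets with this schedule, and assume $G\neq\varnothing$. Write $E_j$ for the granted set after the $j$th hit round, with $E_0=\varnothing$.

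*Histories are determined by grants.* We claim that two targets in $G$ which agree on $E_j$ have the same history through their $j$th hit round.

By induction, their histories agree through hit round $j-1$. They then continue to agree until one of them has another hit. Its hit family is $\mathcal U_j$, whose members lie inside $E_j$. The other target therefore has a hit in the same round. By the schedule, its hit family is also $\mathcal U_j$, and the appended values agree. This proves the claim.

No hits occur after hit round $J$, so $\iota|_{E_J}$ determines the output. On $G$, it therefore determines $\iota$.

*Few extensions are possible.* Fix a value of $\iota|_{E_{j-1}}$ that occurs in $G$. Among targets in $G$ with this value, choose one whose $j$th hit comes latest. Every other such target shares its history up to that other target's $j$th hit. All their hit tuples thus lie in the lists of one phase of one run.

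Now draw $\iota$ uniformly from $G$, and let $\mathsf H$ denote Shannon entropy. For $U\in\mathcal U_j$ and $T\subseteq U\setminus E_{j-1}$, we obtain
$$\mathsf H(\iota|_T\mid\iota|_{E_{j-1}})\le(s+\beta|T|)\log n.\tag{8}$$

*Entropy supplies a profile.* Order $[P]$ so that every $E_j$ is an initial segment, and set
$$\xi_i=\frac{\mathsf H(\iota(i)\mid\text{earlier coordinates})}{\log n}\in[0,1].$$
The chain rule gives $|G|=n^{\sum_i\xi_i}$. Also $\xi_i=0$ outside $E_J$.

For $U\in\mathcal U_j$, take $T=\{i\in U\setminus E_{j-1}:\xi_i>\beta\}$. Removing conditioning cannot decrease entropy, so (8) gives
$$\sum_{i\in T}\xi_i\le\frac{\mathsf H(\iota|_T\mid\iota|_{E_{j-1}})}{\log n}\le s+\beta|T|.$$
This says that $w(U\setminus E_{j-1})\le s$.

The schedule, together with $B_0=[P]\setminus E_J$, is therefore a certificate satisfied by $\xi$. By Lemma B.1, $\sum_i\xi_i\le P-\mathrm{Luck}_R(s,\beta)$. Summing over schedules completes the proof. □

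## D Statistical-Query Odds

*Proof of Theorem 3.1.* **Achievability.** If $n^s\ge C_0$, run Algorithm 4.1 with a profile optimal at $s-\log_nC_0$. By (7), this adjustment loses a factor of at most $C_0^P$.

If $n^s<C_0$, use $\xi=0$ and make no queries. This suffices because $P=\mathrm{Luck}_R(0)\le\mathrm{Luck}_R(s)+Ps$.

**Converse.** For $a\in V_U$, put $L_U^a(y,x)=L_U(y,x_a)$. The target expectation of a query is
$$\sum_{U\subseteq[P]}\langle\phi,L_U^{\iota|_U}\rangle_{\nu_0}.$$
Distinct tuples in $V_U$ have distinct images. The functions $L_U^a$ are therefore orthogonal, and Bessel's inequality gives
$$\sum_{a\in V_U}\langle\phi,L_U^a\rangle^2\le\|L\|_2^2.\tag{9}$$

We define an oracle that maintains a granted set $A$. On receiving a batch, it puts $a\in V_{U\setminus A}$ in $H_U$ if some query in the batch satisfies
$$\big|\langle\phi,L_U^{(\iota|_{U\cap A},\,a)}\rangle\big|>2^{-P}\tau_\phi.$$
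It adds the hit sets to $A$, obtaining $A'$, and answers each query by
$$\sum_{U\subseteq A'}\langle\phi,L_U^{\iota|_U}\rangle.$$
No omitted set was hit, so the error is at most $\tau_\phi$. The oracle is legal on every history and depends only on the target and the submitted queries.

Fix the learner's coins. The answers depend only on granted values, so the interaction is a discovery process. By (9), a query contributes at most $4^P\|L\|_2^2\tau_\phi^{-2}$ tuples to each list. The lists for a given $U$ in one phase thus contain at most $C_1n^s$ tuples, where $C_1=4^P\|L\|_2^2$.

The process is $(s+\log_nC_1,0)$-limited. By Lemma C.1 and (7), it succeeds on a fraction at most
$$C_P(2PC_1)^P\,n^{-\mathrm{Luck}_R(s)}$$
of the targets. Averaging over the coins proves the converse. □

*Proof of Corollary 3.2.* A learner can guess an $h$-bit hint, aborting if the budget would be exceeded. It then succeeds with probability at least $\frac23\,2^{-h}$, so Theorem 3.1 gives the lower bound in (i). For the upper bound, the teacher names the correct intervals in Algorithm 4.1.

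Suppose a learner succeeds on a set $G$ of injections. After a uniformly random relabeling of the ambient coordinates, it succeeds on every target with probability at least $\frac23|G|n^{-P}$. This gives the upper bound in (ii). For the lower bound, use the profile from the achievability proof with disjoint fixed shortlists of sizes $\lceil n^{\xi_i}/(2P)\rceil$. □

## E Odds from Compressed Samples

Here $\mu$ denotes the uniform measure on $\{\pm1\}^n$. For a nonempty subset $M$ of the cube, write
$$\widehat M(S)=\mathbb E_\mu[\chi_S\mid M].$$

Real messages leak information even when no watch list is hit. We compare them with a discovery process in a high moment of the likelihood ratio, because an additive comparison would be too coarse for polynomially small probabilities.

### E.1 A projected level inequality

**Lemma E.1.** *Let $W\subseteq[n]$, and let $\mathcal S$ be a family of sets whose intersections with $W$ are distinct and all have size $k$. Then*
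$$\sum_{S\in\mathcal S}\widehat M(S)^2\le e^2\Big(2+\log\frac1{\mu(M)}\Big)^k.$$

*Proof.* We use Bonami's inequality: a polynomial $f$ of degree $k$ on the cube satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$ (O'Donnell, 2014, Chapter 9).

Let $f=\sum_{S\in\mathcal S}c_S\chi_S$ with $\sum c_S^2=1$. Once the variables outside $W$ are fixed, $f$ has degree $k$, with coefficients $\pm c_S$ on distinct monomials. Applying Bonami's inequality conditionally gives $\|f\|_p\le p^{k/2}$.

By Hölder's inequality, $\mathbb E[f\mid M]\le\mu(M)^{-1/p}p^{k/2}$. Take $p=2+\log(1/\mu(M))$ and maximize over $c$. □

The exponent is the size of the projection, however large the sets themselves are. This is the form of bound that Lemma C.1 requires.

### E.2 Regular cells

Call $M$ *regular* if every pattern on at most $P$ coordinates has probability either zero or at least $\delta=2^{-P-1}$ under $\mu(\cdot\mid M)$. Regularity will keep nonzero likelihoods away from zero, even for noiseless links.

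**Lemma E.2.** *There is $c=c(P)\ge1$ such that every subset of the cube has a partition into regular cells with the following property. For every $\theta\in(0,1]$, the cells of measure below $\theta^c$ have total measure below $\theta$.*

*Proof.* Let $M_0$ be the part not yet assigned to a cell. Start with the subcube $F$ equal to the whole cube.

If $M_0\cap F$ is not regular, some pattern on $k$ free coordinates of $F$, with $1\le k\le P$, has conditional probability below $\delta$. Another pattern on the same coordinates then has probability at least
$$\frac{1-\delta}{2^k-1}\ge2^{-k}(1+\delta).$$
Restrict $F$ to that pattern. The relative density $\mu(M_0\cap F)/\mu(F)$ grows by a factor of at least $1+\delta$.

This stops within $\log(1/\mu(M_0))/\log(1+\delta)$ steps, each fixing at most $P$ coordinates. The resulting regular cell $M_0\cap F$ has measure at least $\mu(M_0)^c$, where $c=1+P\log2/\log(1+\delta)$.

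Remove the cell and repeat. A cell of measure below $\theta^c$ can appear only after the unassigned measure has fallen below $\theta$. □

### E.3 Proof of Theorem 3.3

**Achievability.** Run the message implementation in Section 4 with a profile optimal at $s-\varepsilon$, and apply (7) as $\varepsilon\downarrow0$. If $s>(1-\beta)\mathrm{BLeap}_R$, take $\xi=(1,\dots,1)$, which gives success probability at least $1-1/n$.

**Converse.** Fix an integer $\alpha\ge2$ and $\varepsilon>0$, and let $n$ be large.

*Step 1: Fix the labels and refine the messages.* The law of the labels does not depend on $\iota$. By tameness and Markov's inequality, all labels satisfy $\lambda(y)\ge n^{-\varepsilon}$ except with probability $n^{-2P}$. Fix such labels and all of the protocol's coins. The inputs are now independent, and a row with label $y$ has density $L(y,x_\iota)$ with respect to $\mu$.

Each row has a current cell $M$, initially the whole cube. Its next message splits $M$ into at most $2^\ell$ pieces. Partition each piece by Lemma E.2, using a fixed rule, and reveal the new cell $M'$ containing the input. The refined transcript determines the original one. Given the refined transcript, the inputs remain independent, each conditioned on its cell.

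Put $\delta_n=e^{-\log^2n}$. Call $M'$ *small* if $\mu(M')<(\mu(M)2^{-\ell}\delta_n)^c$. By Lemma E.2, the small cells have total probability below $\delta_n$ under $\mu(\cdot\mid M)$. Halt without output after any round in which a small cell occurs.

Each row speaks at most $\kappa$ times. Until halting, every possible new cell that is not small therefore satisfies
$$\log(1/\mu(M'))\le C(\ell+\log^2n).\tag{10}$$

*Step 2: Compare true and truncated transitions.* For a row with label $y$, let $L^{(A)}=\sum_{U\subseteq A}L_U$. This is the average of $L$ over the latent coordinates outside $A$. Define
$$g_A(M)=\mathbb E_\mu[L^{(A)}(y,x_\iota)\mid M]=\sum_{U\subseteq A}\widehat L_U(y)\,\widehat M(\iota(U)),\qquad g=g_{[P]}.$$
The function $g_A$ depends on the target only through $\iota|_A$.

Since $L(y,\cdot)$ is a probability density on $\{\pm1\}^P$, we have $|\widehat L_U(y)|\le1$, $g_A\le2^P$, and $g\le2^Pg_A$. Each positive value of $L^{(A)}$ is at least $2^{-P}n^{-\varepsilon}$. Thus, on regular cells,
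$$g_A(M)\in\{0\}\cup[\Lambda^{-1},\Lambda],\qquad\Lambda=2^{2P+1}n^\varepsilon.\tag{11}$$

When $g(M)>0$, the true and truncated transition probabilities are
$$p(M')=\mu(M'\mid M)\frac{g(M')}{g(M)},\qquad p_A(M')=\mu(M'\mid M)\frac{g_A(M')}{g_A(M)}.$$
By (11), both are at most $\Lambda^2\mu(M'\mid M)$, and $p\le\Lambda^4p_A$. In particular, the true probability of ever meeting a small cell is at most $\kappa N\Lambda^2\delta_n\le n^{-2P}$.

Define the *energy* of this message at a set $S\subseteq[n]$ by
$$\mathcal E(S)=\sum_{M'}\mu(M'\mid M)\,\widehat{M'}(S)^2.$$
It is determined before the message is sent.

Put $d=g-g_A$. On the support of $p_A$,
$$\left|\frac{p(M')}{p_A(M')}-1\right|=\frac{g_A(M)}{g(M)}\left|\frac{d(M')}{g_A(M')}-\frac{d(M)}{g_A(M)}\right|\le\Lambda^3\big(|d(M')|+|d(M)|\big).$$
The value $d(M)$ is the $\mu(\cdot\mid M)$-average of $d(M')$. Jensen's inequality and Cauchy–Schwarz give
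$$\mathbb E_{p_A}(p/p_A-1)^2\le4\Lambda^8\sum_{M'}\mu(M'\mid M)\,d(M')^2\le2^{P+2}\Lambda^8\sum_{U\in\mathcal C,\,U\not\subseteq A}\mathcal E(\iota(U)).$$
For $0\le t\le\Lambda^4$, Taylor's theorem gives $t^\alpha\le1+\alpha(t-1)+\alpha^2\Lambda^{4\alpha}(t-1)^2$. Consequently,
$$\mathbb E_{p_A}(p/p_A)^\alpha\le\exp\Big(\Psi\sum_{U\in\mathcal C,\,U\not\subseteq A}\mathcal E(\iota(U))\Big),\qquad\Psi=2^{P+2}\alpha^2\Lambda^{4\alpha+8}.\tag{12}$$

*Step 3: Build a discovery process.* Set $\eta=2^{-P}/\Psi$. At the start of a round, put $a\in V_{U\setminus A}$ in $H_U$ if the set $\iota(U\cap A)\cup\{a_i\}_{i\in U\setminus A}$ has total energy greater than $\eta$. The total includes all earlier messages and those about to be sent.

Grant the hit sets. Then draw the speakers' new cells independently from $p_A$, using the enlarged $A$. Halt without output if a denominator $g_A(M)$ vanishes or a small cell occurs. Otherwise follow the protocol's stopping and output rules. Call this the *reference run*.

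Generate its draws from a random seed independent of $\iota$. For each fixed seed, the reference run is a discovery process.

Within a phase the lists only grow, so it suffices to bound the projections of the last one. Fix a nonempty $T\subseteq U\setminus A$. Choose one listed tuple for each projection onto $V_T$, and let $\mathcal S$ be the corresponding family of ambient sets.

Apply Lemma E.1 with $W=\bigcup_{i\in T}V_i$, using (10). Small cells contribute at most $\delta_nn^P\le1$ to the total energy of $\mathcal S$ in any one message. Summing over at most $\kappa N$ messages gives
$$\eta|\mathcal S|\le\kappa N\big(C'(\ell+\log^2n)\big)^{|T|}.$$
Since $1/\eta=O(n^{(4\alpha+8)\varepsilon})$, the process is $(s+(4\alpha+9)\varepsilon,\beta)$-limited for large $n$.

Let $\pi_\iota$ be the reference success probability on target $\iota$. Lemma C.1 and (7), averaged over the seed, yield
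$$\mathbb E_\iota\,\pi_\iota\le C''n^{-\mathrm{Luck}_R(s,\beta)+P(4\alpha+9)\varepsilon}.\tag{13}$$

*Step 4: Return to the real protocol.* Fix $\iota$. Along the reference run, let $\mathcal Z$ be the product of the ratios $p/p_A$, kept at zero once a factor vanishes. While $\mathcal Z>0$, every current cell has $g(M)>0$, so no denominator vanishes. Thus $\mathcal Z$ is the density of the true refined run, stopped at small cells, with respect to the reference run.

For each $U\in\mathcal C$, the rounds in which $U$ is not contained in the enlarged granted set form an initial segment. In the last of these rounds, $U$ was not hit. The total energy of $\iota(U)$ over that segment is therefore at most $\eta$.

On every path, the exponents in (12) consequently sum to at most $2^P\Psi\eta=1$. They are determined before the corresponding draws. Hence the running product $\mathcal Z^\alpha$, multiplied by the exponential of minus their running sum, is a supermartingale starting at one. It follows that $\mathbb E\,\mathcal Z^\alpha\le e$.

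By Hölder's inequality, the true probability of succeeding without meeting a small cell is at most $e^{1/\alpha}\pi_\iota^{1-1/\alpha}$. Average over $\iota$, use concavity and (13), and restore the labels and coins. The average success probability is at most
$$e^{1/\alpha}\Big(C''n^{-\mathrm{Luck}_R(s,\beta)+P(4\alpha+9)\varepsilon}\Big)^{1-1/\alpha}+2n^{-2P}.$$
The last term is negligible because $\mathrm{Luck}_R\le P$. Taking $n\to\infty$, then $\varepsilon\downarrow0$, and then $\alpha\to\infty$ gives the claimed exponent. □

### E.4 Communication and memory

*Proof of Corollary 3.4.* The sample complexity follows from Theorem 3.3 and (4).

A streaming algorithm with $\kappa$ passes becomes a message protocol with $R=\infty$ if each row publishes the memory state after it is processed. The converse of Theorem 3.3 therefore applies. The streaming implementation in Section 4, together with (7), attains the same exponent in one pass. □
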